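# Nonconvex quasi-variational inequalities: sharp existence bounds and application to large markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which linear tilts of its operator a quasi-variational inequality without convexity has an exact solution. Suppose that the operator is Lipschitz and that the feasible set is an arbitrary compact set translated by a contraction. Then a Gaussian tilt is solvable with a probability that we bound below, without reference to the dimension, through the Gaussian width and the radius of the set. The exponent is optimal up to a constant factor. The solvable tilts still have positive measure under deformations of the set that are small to second order.

We then consider markets with a fixed number of goods, uniformly bounded compact action sets, a monotone Lipschitz effective price, and independent Gaussian valuations. An exact equilibrium exists with a probability bounded below independently of the number of agents, and we find the optimal asymptotic bound. Finally, in dimension at least two, no modulus of continuity weaker than the Lipschitz one guarantees positive measure. For continuous operators on fixed compact sets, the least Hausdorff dimension of the solvable tilts equals that of a Kakeya set of half-lines.

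## 1 Introduction

Quasi-variational inequalities (QVIs) describe equilibria in which the feasible set depends on the solution. Dutta, Lafhim, Zemkoho and Zhou [11] used a *value function reformulation* to study their stability, and to optimize over their solutions, without assuming that the feasible sets are convex. A trust-region method based on the same reformulation is given in [8]. These works do not address whether a nonconvex QVI has a solution, and very simple ones have none.

The classical existence theorems [7, 15] need convex feasible sets, as do their nonmonotone and stochastic extensions [1, 20]. Several substitutes are known in the nonconvex case. One can weaken the notion of solution by using a local normal cone [5], accept approximate equilibria [22], or pass to a continuum of agents [3]. One can also test a given instance through its convexification [14]. For finite games whose payoffs are all independent, the probability of a pure equilibrium is classical [10]. We know of no comparable result for variational inequalities over arbitrary compact sets.

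Our first aim is to provide one. We show that a random monotone operator has a solution on any compact set with probability at least the common mass of its one-point distributions. The same holds if the operator becomes monotone after adding the gradient of a convex function, with the distributions taken after this addition. For Lipschitz operators and sets translated by a contraction, we deduce dimension-free lower bounds on the probability of existence. Similar bounds hold for uniqueness, calmness and linear convergence of the iteration defined by the value function.

Our second aim is to find where this theory stops. On a fixed compact set, the solvable tilts contain a half-line in every direction. The obstruction to existence turns out to be Besicovitch's compression of such sets, and Lipschitz continuity is exactly the modulus that prevents it.

Our third aim concerns markets with many nonconvex agents, where the Shapley–Folkman argument [22] gives only approximate equilibria. For bounded action sets, monotone Lipschitz effective prices and independent Gaussian valuations, we show that exact equilibria keep a positive probability as the market grows. For a fixed number of goods, the limiting bound is polynomial in the noise level, and it is attained.

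Section 2 describes the problems and Section 3 collects the tools. Section 4 contains the existence and stability results and their limits. Markets are treated in Section 5.

## 2 Description of the problems

Let $f:\mathbb R^m\to\mathbb R^m$ be continuous and let $K:\mathbb R^m\rightrightarrows\mathbb R^m$ have nonempty compact values. Given a tilt $x\in\mathbb R^m$, we seek $y\in K(y)$ such that
$$
\langle f(y)-x,\ \varsigma-y\rangle\ge 0\qquad\forall\,\varsigma\in K(y).\tag{QVI}
$$
This is the problem of [11] with the operator $f_0(x,y)=f(y)-x$. We write $S(x)$ for its solution set and
$$
\varphi(x,y):=\min\{\langle f(y)-x,\varsigma\rangle\mid \varsigma\in K(y)\}
$$
for its value function. Our subject is the size of $\operatorname{dom}S=\{x\mid S(x)\neq\emptyset\}$. If $K\equiv\{-1,1\}$ and $f(y)=Ly$ with $L>0$, then $\operatorname{dom}S=\{|x|\ge L\}$. Thus existence for almost every tilt cannot be expected.

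Throughout, $\Theta$ and $\Theta_i$ are arbitrary nonempty compact sets, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball. We consider three classes of problems.

**(T) Translated sets.** Here $K(y)=c(y)+\Theta$, where $c$ is $\alpha$-Lipschitz and $\alpha<1$. Fixed sets correspond to $c=0$. The map $Y:=(I-c)^{-1}$ is $(1-\alpha)^{-1}$-Lipschitz, and $y\in K(y)$ means that $y=Y(\theta)$ for some $\theta\in\Theta$. Moreover,
$$
Y(\theta)\in S(x)\iff \langle f(Y(\theta))-x,\ \theta'-\theta\rangle\ge0\quad\forall\,\theta'\in\Theta.\tag{1}
$$
In particular, $\operatorname{dom}S$ is closed.

**(D) Deforming sets.** Here there are a set $\Theta\subset r\mathbb B$, maps $Y:\Theta\to\mathbb R^m$ and $A:\Theta\to\mathbb R^{m\times m}$, and constants $\varepsilon,\chi\ge0$ such that
$$
Y(\theta)\in K(Y(\theta)),\qquad \|A(\theta)-I\|\le\varepsilon,\qquad \|A(\theta)-A(\theta')\|\le\chi|\theta-\theta'|.
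$$
In addition, every $\varsigma\in K(Y(\theta))$ admits some $\theta'\in\Theta$ with
$$
|\varsigma-Y(\theta)-A(\theta)(\theta'-\theta)|\le\tfrac{\chi}{2}|\theta'-\theta|^2.\tag{2}
$$

**(M) Markets.** There are $N$ agents and $d$ goods. We write $y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$ and $\bar y=N^{-1}\sum_i y_i$, and set
$$
f(y)=(p(\bar y),\dots,p(\bar y)),\qquad K(y)=\prod_{i=1}^N\big(c_i(\bar y)+\Theta_i\big).
$$
Agent $i$ has valuation $x_i$ and takes the price $p(\bar y)$ as given. We assume that $\bar c=N^{-1}\sum_i c_i$ is a contraction, and call $\pi:=p\circ(I-\bar c)^{-1}$ the *effective price*. Substituting $\theta_i=y_i-c_i(\bar y)$ shows that $S(x)\ne\emptyset$ if and only if some $\theta\in\prod_i\Theta_i$ satisfies
$$
\theta_i\in\arg\max\{\langle x_i-\pi(\bar\theta),z\rangle\mid z\in\Theta_i\},\qquad i=1,\dots,N.\tag{3}
$$

## 3 Basic concepts and preliminary results

We denote by $\xi$ a standard Gaussian vector and by $\gamma_\sigma$ the density of $\sigma\xi$. For a compact set $U$, let $w(U):=\mathbb E\max_{u\in U}\langle\xi,u\rangle$ be its Gaussian width and let $r(U)$ be its circumradius. The global normal cone is
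$$
N_\Theta(\theta):=\{v\mid\langle v,\theta'-\theta\rangle\le0\ \ \forall\,\theta'\in\Theta\}.
$$
We use four standard facts.

- **(F1)** If $u$ is $\Lambda$-Lipschitz on $\Theta$, then $w(u(\Theta))\le\Lambda w(\Theta)$ and $r(u(\Theta))\le\Lambda r(\Theta)$. These follow from the Sudakov–Fernique inequality [23] and Kirszbraun's theorem [13].
- **(F2)** If $h$ is real-valued and $\Lambda$-Lipschitz, then $\mathbb E e^{h(\xi)-\mathbb Eh(\xi)}\le e^{\Lambda^2/2}$; see [4].
- **(F3)** If $T:\mathbb R^d\to\mathbb R^d$ is Lipschitz and onto, then $\int\gamma_1(T(z))|\det\nabla T(z)|\,dz\ge1$, by the area formula [13].
- **(F4)** A continuous strongly monotone map of $\mathbb R^d$ into itself is onto [12].

The *Gaussian overlap* of $U$ is
$$
\Gamma_\sigma(U):=\int\min_{u\in U}\gamma_\sigma(z+u)\,dz.
$$
With a maximum in place of the minimum, this would be the Wills functional; see [18].

**Lemma 3.1.** *We have $\Gamma_\sigma(U)\ge\exp\big(-w(U)/\sigma-r(U)^2/(2\sigma^2)\big)$.*

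*Proof.* Both sides are translation invariant, so let $U\subset r(U)\mathbb B$. Then
$$
\Gamma_\sigma(U)=\mathbb E\exp\Big(-\max_{u\in U}\Big[\frac{\langle\xi,u\rangle}{\sigma}+\frac{|u|^2}{2\sigma^2}\Big]\Big),
$$
and Jensen's inequality gives the claim. ∎

**Lemma 3.2.** *Let $\Theta$ be finite and totally ordered, and let $\psi:\Theta\to\mathbb R$. Denote by $v(z)$ the first maximizer of $\langle z,\cdot\rangle+\psi$ on $\Theta$. If $v(z)\ne v(z')$, then $\langle z-z',v(z)-v(z')\rangle>0$.*

*Proof.* Put $\theta=v(z)$ and $\theta'=v(z')$, and suppose by symmetry that $\theta$ precedes $\theta'$. Then $\langle z,\theta-\theta'\rangle\ge\psi(\theta')-\psi(\theta)$ and $\langle z',\theta'-\theta\rangle>\psi(\theta)-\psi(\theta')$. Add the two inequalities. ∎

**Lemma 3.3.** *Let $b$ be a random continuous function on $\Theta\times\Theta$. For compact $\Theta'\subset\Theta$, let $E(\Theta')$ be the event that some $\theta\in\Theta'$ satisfies $b(\theta,\theta')\ge0$ for all $\theta'\in\Theta'$. If finite sets $\Theta^k$ increase to a dense subset of $\Theta$, then*
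$$
\mathbb P(E(\Theta))\ge\limsup_k\mathbb P(E(\Theta^k)).
$$

*Proof.* The events are measurable, because the value $\max_\theta\min_{\theta'}b$ can be computed on countable dense sets. Suppose that infinitely many $E(\Theta^k)$ occur, with witnesses $\theta^k$. By continuity, any cluster point of these witnesses is a witness for $E(\Theta)$. Hence $E(\Theta)\supset\limsup_k E(\Theta^k)$, and the claim follows. ∎

## 4 Existence and stability of solutions

### 4.1 An existence principle and translated sets

The next result involves only the distribution of the operator at one point at a time. Its hypothesis (4) is a minorization of Doeblin type. The role of $\psi$ is borrowed from farthest-point arguments [2] and from the contact sets of the Alexandrov–Bakelman–Pucci method [6]. Here, however, the operator need not be a gradient.

**Theorem 4.1.** *Let $H:\Theta\to\mathbb R^m$ be a random continuous map, and let $\psi:\mathbb R^m\to\mathbb R$ be a deterministic convex $C^1$ function. Suppose that $M:=H+\nabla\psi$ is almost surely monotone on $\Theta$. Suppose also that a measure $\mu$ satisfies*
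$$
\mathbb P(-M(\theta)\in B)\ge\mu(B)\quad\text{for all }\theta\in\Theta\text{ and all Borel sets }B.\tag{4}
$$
*Then, with probability at least $\mu(\mathbb R^m)$, some $\theta\in\Theta$ satisfies*
$$
\langle H(\theta),\theta'-\theta\rangle\ \ge\ \psi(\theta')-\psi(\theta)-\langle\nabla\psi(\theta),\theta'-\theta\rangle\ \ge\ 0\qquad\forall\,\theta'\in\Theta.\tag{5}
$$

*Proof.* The hypotheses pass to subsets of $\Theta$. By Lemma 3.3 we may therefore assume that $\Theta$ is finite. Take $v$ from Lemma 3.2 and consider the events
$$
E_\theta:=\{v(-M(\theta))=\theta\},\qquad\theta\in\Theta.
$$
On $E_\theta$ we have $\langle M(\theta),\theta'-\theta\rangle\ge\psi(\theta')-\psi(\theta)$ for all $\theta'$, which is (5).

If $E_\theta$ and $E_{\theta'}$ both occur with $\theta\neq\theta'$, Lemma 3.2 gives $\langle M(\theta)-M(\theta'),\theta-\theta'\rangle<0$. By monotonicity, the events are therefore disjoint up to null sets. Since the sets $v^{-1}(\theta)$ partition $\mathbb R^m$,
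$$
\mathbb P\Big(\bigcup_\theta E_\theta\Big)=\sum_\theta\mathbb P\big(-M(\theta)\in v^{-1}(\theta)\big)\ge\sum_\theta\mu\big(v^{-1}(\theta)\big)=\mu(\mathbb R^m).\qquad∎
$$

**Theorem 4.2.** *In case (T), suppose that $u:=f\circ Y+\nabla\psi$ is monotone on $\Theta$ for some convex $C^1$ function $\psi$, and put $U:=u(\Theta)$.*

*(i) Every compact set $B\subset\mathbb R^m$ satisfies $\operatorname{vol}\big(\operatorname{dom}S\cap(B+U)\big)\ge\operatorname{vol}B$.*

*(ii) If $x=x^0+\sigma\xi$, with any mean $x^0$ and any $\sigma>0$, then $\mathbb P(S(x)\ne\emptyset)\ge\Gamma_\sigma(U)$.*

*(iii) Such a function $\psi$ exists whenever $f$ is $L$-Lipschitz on $Y(\Theta)$. In that case, with $x$ as in (ii) and $\lambda:=L/((1-\alpha)\sigma)$,*
$$
\mathbb P(S(x)\ne\emptyset)\ge\exp\big(-2\lambda\,w(\Theta)-2\lambda^2r(\Theta)^2\big).\tag{6}
$$

*Proof.* We apply Theorem 4.1 to $H=f\circ Y-x$ and use (1). If $x$ has density $\varrho$, then $-M(\theta)=x-u(\theta)$ has density $z\mapsto\varrho(z+u(\theta))$.

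For (i), assume $\operatorname{vol}B>0$ and let $x$ be uniform on $B+U$. All these densities are then at least $\mathbf 1_B/\operatorname{vol}(B+U)$.

For (ii), they are all at least $\min_{u'\in U}\gamma_\sigma(z+u'-x^0)$, whose integral is $\Gamma_\sigma(U)$.

For (iii), put $L_*=L/(1-\alpha)$ and $\psi=L_*|\cdot|^2/2$. Then $u$ is monotone and $2L_*$-Lipschitz. Combine (ii), Lemma 3.1 and (F1). ∎

Taking for $B$ a large ball shows that $\operatorname{dom}S$ misses only a fraction $O(1/R)$ of $R\mathbb B$. In case (T), this applies to every continuously differentiable operator. No constraint qualification is involved, so $\Theta$ may be discrete or fractal.

The Gaussian bounds are optimal in the following sense.

**Proposition 4.3.** *Let $c=0$.*

*(i) Let $U\subset\mathbb R^{m-1}\times\{0\}$ be nonempty and compact. The infimum of $\mathbb P(S(x^0+\sigma\xi)\ne\emptyset)$ over all $\Theta$, all $x^0$ and all continuous monotone $f$ with $f(\Theta)\subset U$ equals $\Gamma_\sigma(U)$.*

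*(ii) Let $\Theta=-\Theta$ be a finite subset of the sphere of radius $r$ about the origin. If $f(y)=Ly$ with $L>0$, and $\lambda=L/\sigma$, then*
$$
\mathbb P(S(\sigma\xi)\neq\emptyset)\le\exp\big(-\max\{\lambda w(\Theta),\ \lambda^2r^2/2\}\big).
$$
*Hence the exponent in (6) is optimal up to a factor of $6$.*

*Proof.* (i) The lower bound is Theorem 4.2(ii). For the upper bound, regard $U$ as a subset of $\mathbb R^{m-1}$, which does not change $\Gamma_\sigma(U)$. Let $U'\subset U$ be finite and let $\eta>0$. Take
$$
\Theta=\{(u,\eta|u|^2/2)\mid u\in U'\},\qquad f(u,s)=(u,0),\qquad x=(\sigma\xi',\ \eta^{-1}+\sigma\xi_m).
$$
The point of $\Theta$ above $u$ is a solution if and only if $u$ maximizes
$$
u'\mapsto\langle\sigma\xi'-u,u'\rangle+(1+\eta\sigma\xi_m)|u'|^2/2
$$
on $U'$. Let $C_u$ be the closed set of those $z$ for which $u$ maximizes $|z+u'|$ over $u'\in U'$. These sets cover $\mathbb R^{m-1}$ and overlap in null sets. By the reverse Fatou lemma, the upper limit of the probability of solvability as $\eta\downarrow0$ is at most
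$$
\sum_{u\in U'}\mathbb P(\sigma\xi'-u\in C_u)=\sum_{u\in U'}\int_{C_u}\gamma_\sigma(z+u)\,dz=\Gamma_\sigma(U').
$$
As $U'$ increases to a dense subset of $U$, dominated convergence gives $\Gamma_\sigma(U')\to\Gamma_\sigma(U)$.

(ii) Let $h$ be the support function of $\Theta$. The probability is at most
$$
\sum_{\theta\in\Theta}\int_{N_\Theta(\theta)}\gamma_\sigma(z+L\theta)\,dz=e^{-\lambda^2r^2/2}\,\mathbb Ee^{-\lambda h(\xi)}.
$$
One bound follows from $h\ge0$. The other follows from (F2), since $h$ is $r$-Lipschitz. ∎

A larger function $\psi$ produces solutions with strong stability properties, at the cost of a constant factor in the exponent.

**Theorem 4.4.** *In case (T), let $f$ be $L$-Lipschitz on $\mathbb R^m$ with $L>0$, and let $x$ and $\lambda$ be as in Theorem 4.2(iii). With probability at least*
$$
\exp\big(-5\lambda w(\Theta)-\tfrac{25}{2}\lambda^2r(\Theta)^2\big),
$$
*the set $S(x)$ is a singleton $\{y^*\}$ and the following assertions hold.*

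*(i) $S(x')\subset y^*+L^{-1}|x'-x|\,\mathbb B$ for every $x'\in\mathbb R^m$.*

*(ii) $\langle f(y)-x,y\rangle-\varphi(x,y)\ge(1-\alpha)L|y-y^*|^2$ whenever $y\in K(y)$.*

*(iii) For every $y\in\mathbb R^m$, each $y^+\in K(y)$ attaining $\varphi(x,y)$ satisfies $|y^+-y^*|\le\frac{1+\alpha}{2}|y-y^*|$.*

*Proof.* Let $L_*=L/(1-\alpha)$, $H=f\circ Y-x$ and $\psi=2L_*|\cdot|^2$. The map $f\circ Y+\nabla\psi$ is monotone and $5L_*$-Lipschitz. As in the proof of Theorem 4.2, with the stated probability there is $\theta^*\in\Theta$ such that
$$
\langle H(\theta^*),\theta-\theta^*\rangle\ge2L_*|\theta-\theta^*|^2\qquad\forall\,\theta\in\Theta.\tag{7}
$$
Then $y^*=Y(\theta^*)\in S(x)$. Since $H$ is $L_*$-Lipschitz,
$$
\langle H(\theta),\theta-\theta^*\rangle\ge L_*|\theta-\theta^*|^2\qquad\forall\,\theta\in\Theta.\tag{8}
$$

Let $y=Y(\theta)$, so that $|\theta-\theta^*|\ge(1-\alpha)|y-y^*|$. The left side of (8) is at most $\langle f(y)-x,y\rangle-\varphi(x,y)$, which proves (ii). If $y\in S(x')$, then by (1) the left side of (8) is at most $|x'-x||\theta-\theta^*|$. This proves (i), and hence uniqueness.

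For (iii), let $y$ be arbitrary and write $y^+=c(y)+\theta^+$. Optimality gives $\langle f(y)-x,\theta^+-\theta^*\rangle\le0$. Subtracting this from (7) yields $2L_*|\theta^+-\theta^*|\le L|y-y^*|$. Therefore $|y^+-y^*|\le\big(\alpha+\frac{1-\alpha}2\big)|y-y^*|$. ∎

On this event, repeatedly solving the problem that defines $\varphi$ gives a linearly convergent method from every starting point.

### 4.2 Deforming sets

**Theorem 4.5.** *In case (D), suppose that $\varepsilon+\chi r<1$. Let $f\circ Y$ be $L$-Lipschitz on $\Theta$ and bounded there in norm by $F$. For every $R>0$, the set $\operatorname{dom}S$ contains a compact subset of $R\mathbb B$ whose volume is at least*
$$
\left(\frac{\big(1-\varepsilon-\chi r-2(F+Lr)/R\big)_+}{1+\varepsilon}\right)^{m}\operatorname{vol}(R\mathbb B).
$$

*Proof.* Let $x$ be uniform on $R\mathbb B$ and put $H(\theta)=A(\theta)^\top\big(f(Y(\theta))-x\big)$. This map is Lipschitz with constant $t:=(1+\varepsilon)L+\chi(F+R)$. Hence $M=H+\nabla\psi$ is monotone for $\psi=t|\cdot|^2/2$.

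The vector $-M(\theta)$ is uniform on an ellipsoid. Its semiaxes lie between $(1-\varepsilon)R$ and $(1+\varepsilon)R$, and its center has norm at most $(1+\varepsilon)F+tr$. Because $\varepsilon+\chi r<1$,
$$
(1-\varepsilon)R-(1+\varepsilon)F-tr\ \ge\ R':=(1-\varepsilon-\chi r)R-2(F+Lr).
$$
We may assume $R'>0$. Every such ellipsoid then contains $R'\mathbb B$. Thus (4) holds with a measure of total mass $\big(R'/((1+\varepsilon)R)\big)^m$.

By Theorem 4.1, at least this fraction of $R\mathbb B$ consists of tilts for which some $\theta$ satisfies (5). These tilts form a compact set. For such a pair $(x,\theta)$ and any $\varsigma\in K(Y(\theta))$, choose $\theta'$ as in (2). Then
$$
\langle f(Y(\theta))-x,\ \varsigma-Y(\theta)\rangle\ge\frac{t-\chi(F+R)}{2}|\theta'-\theta|^2\ge0,
$$
so $Y(\theta)\in S(x)$. ∎

**Corollary 4.6.** *Let $K(y)=\{\theta+e(y,\theta)\mid\theta\in\Theta\}$, where $\Theta\subset r\mathbb B$ and $r>0$. Suppose that $e:\mathbb R^{2m}\to\mathbb R^m$ is differentiable, that $\|\nabla e\|\le1/4$, and that $\nabla e$ is $1/(4r)$-Lipschitz. Then, for every locally Lipschitz $f$, the set $\operatorname{dom}S$ contains a compact set of positive measure.*

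*Proof.* Let $Y(\theta)$ be the fixed point of $y\mapsto\theta+e(y,\theta)$. The map $Y$ is $5/3$-Lipschitz, so $\theta\mapsto(Y(\theta),\theta)$ is $2$-Lipschitz. Put $A(\theta)=I+\nabla_2e(Y(\theta),\theta)$. By Taylor's formula, (D) holds with $\varepsilon=1/4$ and $\chi=1/(2r)$. Apply Theorem 4.5 with $R$ large. ∎

The next example shows that the constant $1$ in the condition $\varepsilon+\chi r<1$ cannot be raised. It also shows that a small first-order dependence of $K$ on $y$ is not enough.

**Example 4.7.** Let $m\ge2$, $\chi>1$, $0<\delta\le2/\chi$ and $f=0$. Write $\hat y$ for the projection of $y$ onto $\mathbb B$, and set
$$
K(y)=\mathbb B\ \cup\ \Big\{z+\tfrac\chi2\min\{|z-\hat y|^2,\delta^2\}\,\hat y\ \Big|\ z\in\mathbb B\Big\}.
$$
Then (D) holds with $\Theta=\mathbb B$, $Y(\theta)=\theta$, $A=I$, $\varepsilon=0$ and $r=1$. In the Hausdorff metric, $K$ has Lipschitz constant at most $\chi\delta+\chi\delta^2/2$, which can be made arbitrarily small.

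Suppose that $y\in K(y)$ and $|y|>1$. The corresponding $z$ equals $(1-s)\hat y$ for some $s\ge0$. Hence $|y|\le1-s+\chi\delta s/2\le1$, a contradiction. Every solution therefore lies in $\mathbb B$.

If $y\in S(x)$ and $x\ne0$, the inclusion $\mathbb B\subset K(y)$ forces $y=x/|x|$. A unit vector $z$ with $0<|z-y|\le\delta$ then produces $\varsigma\in K(y)$ with $\langle y,\varsigma-y\rangle=(\chi-1)|z-y|^2/2>0$. This contradicts (QVI). Thus $\operatorname{dom}S=\{0\}$. ∎

### 4.3 Operators that are not Lipschitz

In this subsection $m\ge2$ and $K\equiv\Theta$, so that
$$
\operatorname{dom}S=\bigcup_{y\in\Theta}\big(f(y)+N_\Theta(y)\big).\tag{9}
$$
Only the values of $f$ on $\Theta$ matter. If $\Theta$ is convex, continuity of $f$ gives $\operatorname{dom}S=\mathbb R^m$ [15]. Without convexity, Theorem 4.2(iii) fails for every weaker modulus of continuity. The proof adapts Sawyer's construction of Besicovitch sets [21].

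**Theorem 4.8.** *Let $\omega$ be a nondecreasing modulus of continuity with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a compact set $\Theta\subset\mathbb R^m$ and a map $f$ with $|f(y)-f(y')|\le\omega(|y-y'|)$ on $\Theta$ such that $S(x)=\emptyset$ for almost every $x$.*

*Proof.* It suffices to treat $m=2$. Embedding a planar example in $\mathbb R^2\times\{0\}$ replaces its domain by $\operatorname{dom}S\times\mathbb R^{m-2}$.

*Step 1: two functions of the slope.* Let $q_1,q_2,\dots$ enumerate $\mathbb Q$. Put $q_0=0$, $b_k=q_k-q_{k-1}$ and $n_0=1$. Choose successively a positive multiple $n_k$ of $n_{k-1}$ such that
$$
n_k\ge2^k|b_k|n_{k-1},\qquad |b_k|\min\{2^k\delta,\ 1/n_k\}\le2^{-k}\omega(\delta)\quad\forall\,\delta>0.\tag{10}
$$
The second condition holds for $\delta$ below some $\delta_k>0$, because $\omega(\delta)/\delta\to\infty$. It holds for $\delta\geq\delta_k$ once $n_k$ is large. For $s\in[-1,1)$, define
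$$
\tau(s)=s+\sum_{k\ge1}2^{-k}\frac{\lfloor n_ks\rfloor}{n_k},\qquad a(s)=\sum_{k\ge1}b_k\Big(s-\frac{\lfloor n_ks\rfloor}{n_k}\Big).
$$
Let $\delta=|\tau(s)-\tau(s')|$. All terms of $\tau$ are nondecreasing. Hence the $k$-th bracket in $a$ changes by at most $\min\{2^k\delta,1/n_k\}$ between $s$ and $s'$. By (10),
$$
|a(s)-a(s')|\le\omega\big(|\tau(s)-\tau(s')|\big).\tag{11}
$$

*Step 2: null images.* Fix $t\in\mathbb R$. On each of the $2n_k$ intervals $[j/n_k,(j+1)/n_k)$ in $[-1,1)$, the sum of the first $k$ terms of $a$ is affine with slope $q_k$. By (10), the remaining terms have total oscillation at most $2^{-k}/n_k$. The set $\{a(s)-ts\mid s\in[-1,1)\}$ therefore has outer measure at most $2(|q_k-t|+2^{-k})$ for every $k$. It is thus a null set.

*Step 3: the set $\Theta$.* Let $g$ be the continuous nondecreasing function on $[\tau(-1),\tau(1-)]$ with $g(\tau(s))=s$. It is constant across each jump of $\tau$. The graph of an antiderivative of $g$ is a $C^1$ arc whose tangent turns from the direction $(1,-1)$ to the direction $(1,1)$. Let $\Theta_0$ be the part of this arc above the closure of $\tau([-1,1))$. The arc is straight over each gap, so it lies in $\operatorname{conv}\Theta_0$.

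Extend the arc by a unit segment in the direction $(1,1)$. Join four copies of the result, each rotated by a right angle from the previous one. The four displacement vectors add up to zero, and the tangent turns monotonically through one full turn. We obtain a simple closed $C^1$ curve.

Let $\Theta$ be the union of the four disjoint copies of $\Theta_0$. The curve lies in $\operatorname{conv}\Theta$. Hence $N_\Theta(y)$ is orthogonal to its tangent at every $y\in\Theta$.

*Step 4: the operator.* At the point of $\Theta_0$ above $\tau(s)$, put $f=(a(s),0)$. By (11), this map extends to $\Theta_0$ with modulus $\omega$. The extension adds only countably many points.

The contribution of $\Theta_0$ to (9) is closed. Apart from countably many lines, it lies in
$$
\{(a(s)-ts,\ t)\mid s\in[-1,1),\ t\in\mathbb R\}.
$$
It is null by Step 2 and Fubini's theorem. Define $f$ on the other copies by the corresponding rotations, so that their contributions are null too.

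The copies are at a positive distance from each other, so $f$ has modulus $C\omega$ on $\Theta$ for some $C\geq1$. Replacing $f$ by $f/C$ only rescales the set (9). ∎

It is natural to ask how small this null set can be. Let $k_m$ be the infimum of the Hausdorff dimensions of the subsets of $\mathbb R^m$ that contain a half-line in every direction. The following proof uses a category argument in the spirit of Körner [17].

**Theorem 4.9.** *For every compact $\Theta$ and every continuous $f$, we have $\dim_H\operatorname{dom}S\ge k_m$. There is a compact set $\Theta$ on which equality holds for a residual set of maps $f\in C(\Theta,\mathbb R^m)$.*

*Proof.* Every linear function attains its maximum on $\Theta$. Hence the set (9) contains a half-line in every direction, which proves the inequality.

Let $(e_k)$ be dense in the unit sphere and put
$$
\Theta=\Big\{\sum_{k\ge1}s_k3^{-k}e_k\ \Big|\ s_k\in\{-1,1\}\Big\}.\tag{12}
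$$
Distinct sign sequences give distinct points, so $\Theta$ is a Cantor set. If $y$ has signs $(s_k)$ and $v\in N_\Theta(y)$, then $s_k\langle v,e_k\rangle\ge0$ for all $k$. For distinct unit vectors $v$ and $v'$, some $e_k$ satisfies $\langle v,e_k\rangle>0>\langle v',e_k\rangle$. Thus each $N_\Theta(y)$ lies in a half-line.

Fix $\beta>k_m$ and a set $E$ of dimension less than $\beta$ that contains a half-line in every direction. The set $E+\mathbb Q^m$ has $\beta$-dimensional Hausdorff measure zero. For each $n$, it therefore lies in an open set $O_n$ whose $\beta$-dimensional Hausdorff content is less than $1/n$. Define
$$
\mathcal G_n=\{f\in C(\Theta,\mathbb R^m)\mid f(y)+(N_\Theta(y)\cap n\mathbb B)\subset O_n\ \ \forall\,y\in\Theta\}.
$$
This set is open, because the graph of $y\mapsto N_\Theta(y)\cap n\mathbb B$ is compact.

To see that it is dense, fix $\tilde f\in C(\Theta,\mathbb R^m)$ and $\eta>0$. For each $y$, a rational translate of a suitable half-line of $E$ gives a point $a_y$ with
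$$
|a_y-\tilde f(y)|<\eta,\qquad a_y+(N_\Theta(y)\cap n\mathbb B)\subset O_n.
$$
By continuity and compactness of the graph, the same point $a_y$ works throughout a neighborhood of $y$. Refine these neighborhoods to a finite partition of $\Theta$ into relatively open and closed sets. The resulting locally constant map belongs to $\mathcal G_n$ and is within $\eta$ of $\tilde f$.

For $f\in\bigcap_n\mathcal G_n$, the set (9) lies in $\bigcup_k\bigcap_{n\ge k}O_n$, which has dimension at most $\beta$. Intersecting these residual sets along a sequence $\beta\downarrow k_m$ completes the proof. ∎

The assertion $k_m=m$ lies between the segment form and the line form of the Kakeya conjecture, and these two forms are equivalent [16]. The conjecture in $\mathbb R^m$ is therefore equivalent to an existence statement: *every variational inequality with a continuous operator on a nonempty compact subset of $\mathbb R^m$ is solvable for a set of tilts of Hausdorff dimension $m$.* In particular, this statement holds for $m=2$ by [9] and for $m=3$ by [24].

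The set (12) also explains why the results above are stated in terms of measure.

**Example 4.10.** Take $\Theta$ from (12) and $f(y)=y$. Then $x\in\operatorname{dom}S$ if and only if the projection of $x$ onto $\operatorname{conv}\Theta$ lies in $\Theta$. If $\operatorname{dom}S$ contained a ball, this projection would be constant on it, since $\Theta$ is totally disconnected. The ball would then lie in a half-line, which is impossible.

Hence $\operatorname{dom}S$ has empty interior, although it has positive measure by Theorem 4.2. In particular, $S$ is nowhere Lipschitz-like, so no criterion for that property can detect these solutions. ∎

## 5 Markets with many nonconvex agents

For problem (M), the bound (6) deteriorates exponentially with $N$. When the effective price is monotone, the independence of the agents gives much more. Monotonicity of $\pi$ holds if $p$ is monotone and $\bar c=0$. It also holds if $p$ is $\nu$-strongly monotone and $\operatorname{Lip}(p)\operatorname{Lip}(\bar c)\le\nu$, a condition of the type used for convex QVIs in [19].

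**Theorem 5.1.** *In case (M), let $\pi$ be monotone and $L$-Lipschitz. Suppose that $\Theta_i\subset r\mathbb B$ for all $i$ and that $N^{-1}\sum_iw(\Theta_i)\le\bar w$. Let $x_i=x_i^0+\sigma\xi_i$, with arbitrary means $x_i^0$ and independent standard Gaussian vectors $\xi_i$. Put $\lambda=L/\sigma$.*

*(i) For every $N$,*
$$
\mathbb P(S(x)\ne\emptyset)\ge\exp\big(-\lambda r\sqrt d-\lambda^2r^2/2\big).
$$

*(ii) Along any sequence of such markets with $N\to\infty$ and with $d,L,\sigma,r,\bar w$ fixed,*
$$
\liminf_{N\to\infty}\ \mathbb P(S(x)\ne\emptyset)\ \ge\ \Big(1+\frac{\lambda\bar w}{d}\Big)^{-d}.\tag{13}
$$

*(iii) For all $d$, $L$ and $\sigma$, equality holds in (13) when $\Theta_i=\{-1,1\}^d$, $\bar w=d\sqrt{2/\pi}$, $c_i=0$, $x_i^0=0$ and $p(s)=Ls$.*

*Proof.* Dividing $x$ and the effective price by $\sigma$, we may assume that $\sigma=1$ and that the effective price is $\lambda$-Lipschitz.

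Apply Lemma 3.3 to products of finite subsets of the $\Theta_i$. It shows that every market has a finite submarket whose probability of solvability exceeds the original one by at most any prescribed positive amount. The bounds $r$ and $\bar w$ remain valid for subsets. It therefore suffices to prove (i) and (ii) for finite sets $\Theta_i$.

*Step 1: disjoint events.* Let $v_i(z)$ be the first maximizer of $\langle z,\cdot\rangle$ on $\Theta_i$, and put
$$
E_\theta=\{\theta_i=v_i(x_i-\pi(\bar\theta))\text{ for all }i\}.
$$
By (3), each $E_\theta$ implies solvability. If $E_\theta$ and $E_{\theta'}$ both occurred with $\theta\ne\theta'$, summing Lemma 3.2 over the agents would give
$$
-N\langle\pi(\bar\theta)-\pi(\bar\theta'),\ \bar\theta-\bar\theta'\rangle>0.
$$
This contradicts monotonicity, so the events are disjoint.

*Step 2: a change of measure.* The map $s\mapsto N^{-1}\sum_i\mathbb E\,v_i(x_i-\pi(s))$ sends $r\mathbb B$ into itself. It is continuous because of the Gaussian smoothing. By Brouwer's theorem, it has a fixed point $s_0$. The vectors $V_i=v_i(x_i-\pi(s_0))$ are independent, and $\mathbb E\bar V=s_0$. Put
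$$
G_N=\frac1{\sqrt N}\sum_i\xi_i,\qquad Z_N=\sqrt N(\bar V-s_0),\qquad Q_N(z)=\sqrt N\Big(\pi\big(s_0+z/\sqrt N\big)-\pi(s_0)\Big).
$$
The map $Q_N$ is monotone and $\lambda$-Lipschitz, and $Q_N(0)=0$.

Fix $\theta$ and translate every $\xi_i$ by $\Delta=\pi(\bar\theta)-\pi(s_0)$. This gives
$$
\mathbb P(E_\theta)=\mathbb E\Big[\mathbf 1_{\{V=\theta\}}\exp\Big(-\sum_i\langle\xi_i,\Delta\rangle-\frac N2|\Delta|^2\Big)\Big].
$$
On $\{V=\theta\}$ we have $\sqrt N\Delta=Q_N(Z_N)$. Summing over $\theta$ and using Step 1, we obtain
$$
\mathbb P(S(x)\ne\emptyset)\ge\mathbb E\exp\Big(-\langle G_N,Q_N(Z_N)\rangle-\tfrac12|Q_N(Z_N)|^2\Big).\tag{14}
$$
We have $\mathbb E|G_N|^2=d$ and, by independence, $\mathbb E|Z_N|^2\le r^2$. The inequalities of Jensen and Cauchy–Schwarz now give (i).

*Step 3: the limit.* Let $h_i$ be the support function of $\Theta_i$, so that $\nabla h_i=v_i$ almost everywhere. Differentiating the Gaussian density shows that $\mathbb E[V_i\xi_i^\top]$ is the Hessian of the convex function $z\mapsto\mathbb E\,h_i(z+\xi_i)$ at $x_i^0-\pi(s_0)$. Its trace is $\mathbb E\langle V_i,\xi_i\rangle\le w(\Theta_i)$. Hence
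$$
J_N:=\mathbb E[Z_NG_N^\top]=\frac1N\sum_i\mathbb E[V_i\xi_i^\top]
$$
is symmetric and positive semidefinite, with trace at most $\bar w$.

Pass to a subsequence that realizes the lower limit in (13). Along a further subsequence, the covariance matrices of $(G_N,Z_N)$ converge, with $J_N\to J$. By the Arzelà–Ascoli theorem, we may also assume that $Q_N\to Q$ locally uniformly. The limit $Q$ is monotone and $\lambda$-Lipschitz.

The vector $(G_N,Z_N)$ is a sum of $N$ independent centered vectors with third absolute moments $O(N^{-3/2})$. By Lyapunov's central limit theorem, it converges in law to a centered Gaussian vector $(G,Z)$. Here $G$ is standard and $Z=JG+Z'$, with $Z'$ independent of $G$.

By Skorokhod's representation, Fatou's lemma and (14), the lower limit in (13) is at least
$$
\mathbb E\exp\Big(-\langle G,Q(Z)\rangle-\tfrac12|Q(Z)|^2\Big)=\mathbb E\int_{\mathbb R^d}\gamma_1\big(g+Q(Jg+Z')\big)\,dg.\tag{15}
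$$

*Step 4: a Jacobian estimate.* Fix $z'$ and put $T(g)=g+Q(Jg+z')$. This Lipschitz map is onto. Indeed, given $a\in\mathbb R^d$, fact (F4) provides $h\in\mathbb R^d$ with
$$
h+J^{1/2}Q(J^{1/2}h+z')=J^{1/2}a.
$$
The point $g=a-Q(J^{1/2}h+z')$ satisfies $J^{1/2}g=h$, and therefore $T(g)=a$.

Since $|Q(Jg+z')-Q(Jg'+z')|\le\lambda|J(g-g')|$, we have $|(\nabla T-I)e|\le\lambda|Je|$ for all $e$, wherever $T$ is differentiable. The singular values of $\nabla T-I$ therefore add up to at most $\lambda\operatorname{tr}J\le\lambda\bar w$. Those of $\nabla T$ add up to at most $d+\lambda\bar w$. The inequality of arithmetic and geometric means gives
$$
|\det\nabla T|\le(1+\lambda\bar w/d)^d.
$$
By (F3), the inner integral in (15) is at least $(1+\lambda\bar w/d)^{-d}$. This proves (ii).

*Step 5: equality.* The market in (iii) splits into $d$ independent markets with one good. In one of them, suppose that $k$ agents choose $+1$. Each agent then prefers $+1$ with probability
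$$
p_k=\mathbb P\big(\xi>\lambda(2k/N-1)\big).
$$
Ties have probability zero. By Step 1, this market is solvable with probability
$$
\sum_{k=0}^N\binom Nkp_k^k(1-p_k)^{N-k}.
$$

Put $k=(N+z\sqrt N)/2$ and $\kappa=1+2\lambda\gamma_1(0)=1+\lambda\bar w/d$. Uniformly for bounded $z$, we have $p_k\to1/2$ and
$$
k-Np_k=\tfrac12\sqrt N\,\big(\kappa z+o(1)\big).
$$
By the local de Moivre–Laplace theorem, the terms with $|z|\le R$ have a sum that tends to $\int_{-R}^R\gamma_1(\kappa z)\,dz$.

The number $1/2$ always lies between $p_k$ and $k/N$. Each term is therefore at most $\binom Nk2^{-N}$. By Chebyshev's inequality, the terms with $|z|>R$ contribute at most $R^{-2}$. The whole sum thus tends to $1/\kappa$, and the probability for $d$ goods tends to $\kappa^{-d}$. ∎

The bound (13) does not depend on the mean valuations or on the number of actions. The action sets enter only through their average Gaussian width. For fixed $d$, $L$ and $\bar w$, the bound is of order $\sigma^d$ as $\sigma\downarrow0$, and part (iii) shows that this order cannot be improved.

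## 6 Conclusion and final comments

For sets translated by a contraction, or deformed as in Theorem 4.5, Lipschitz continuity of the operator guarantees exact solutions for a set of tilts of positive measure, whatever the shape of the underlying compact set. For translated sets, the Gaussian bounds are dimension-free and optimal in the sense of Proposition 4.3. Example 4.7 and Theorem 4.8 show that neither the second-order restriction on the deformation nor the regularity of the operator can be dropped. In the markets of Theorem 5.1, the probability of an exact equilibrium stays bounded below as the number of agents grows.

These results do not decide solvability for a prescribed tilt, and the general bound (6) is small when the noise is weak compared with the variation of the operator. The market theorem covers translated action sets with a monotone effective price. It remains open whether a bound independent of $N$ holds, under suitable hypotheses, when the action sets change shape with the price, as budget sets do.
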